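\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\hh}{\mathsf h}
\newcommand{\ve}{\varepsilon}

\title{Almost-Sure Classification of Quenched Gibbs Measures for Data-Driven Potentials on Cayley Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdullaev, Herrera, Rozikov and Velasco introduced annealed Gibbs measures in which continuous parameters at the vertices of a Cayley tree determine, through an empirical loss, the couplings of an Ising model. They left open the almost-sure behaviour of the spins at fixed parameters. We study this question for all translation-invariant boundary laws, every order $k\geq2$, and every non-constant continuous loss satisfying a mild positivity condition. No monotonicity or finite-rank structure is assumed.

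The annealed and quenched phase transitions turn out to be equivalent: the boundary law is unique if and only if, under every boundary law, the quenched Gibbs measure is almost surely unique. Among the spin-symmetric laws, at most one has an extreme conditional spin measure. If the loss is symmetric in its two arguments, every linearly stable law has the quenched plus or minus state as its conditional measure.

The marginal on parameters determines the boundary law up to spin reversal. It is either a Gibbs measure or fails to be quasilocal at almost every configuration, and we determine exactly which case occurs. For a magnetized stable law and a symmetric loss $\mathcal L_N$, it is Gibbs if and only if $k\tanh(\beta\min\mathcal L_N)>1$.
\end{abstract}

\noindent\textbf{Mathematics Subject Classifications (2010):} 82B20, 82B44, 60K35, 45G15.\\
\noindent\textbf{Keywords:} Cayley tree, Ising model, empirical loss, annealed and quenched Gibbs measures, boundary law, quasilocality.

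\section{Introduction}

An energy-based learning model replaces a single minimizer of the empirical loss by a probability distribution. In the model of \cite{AHRV}, each vertex $x$ of a Cayley tree carries an \emph{interaction parameter} $\sigma(x)\in[0,1]$ and a \emph{spin} $\varphi(x)\in\{-1,+1\}$. Neighbouring spins are coupled with strength $\xi(\sigma(x),\sigma(y))$, where $\xi=\mathcal L_N\geq0$ is the empirical loss. Every solution $(f,g)$ of a system of nonlinear integral equations, called a boundary law, generates an annealed Gibbs measure
\[
\mu(d\sigma,d\varphi)=\nu(d\sigma)\rho_\sigma(d\varphi).
\]
Here $\nu$ is the marginal on parameters, and $\rho_\sigma$ is a Gibbs measure of the quenched Ising model with the couplings given by $\sigma$.

The equations are analyzed in \cite{AHRV} on the tree of order one, and for particular losses on the tree of order two. Three questions are raised there and left unanswered.
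\begin{enumerate}
\item Is the quenched Gibbs measure unique for $\nu$-typical $\sigma$, and how is this related to the number of annealed measures?
\item Which of the annealed measures should be selected, and which quenched measure does the selection produce?
\item How many parameter marginals are there, and are they Gibbs measures?
\end{enumerate}
The equations cannot be solved for a general loss. They may have many solutions, and the parameters need not satisfy any correlation inequality. Moreover, the law of the quenched couplings depends on the unknown solution, and in general it is not Markov when $f\neq g$.

We show that the answers are governed by the sign of $f-g$, by two spectral radii $\varrho_1,\varrho_2$ attached to the law, and by one number $\theta_*$ attached to the loss. For a symmetric function $\xi$ one has $\theta_*=\tanh(\beta\min\xi)$. Theorems~\ref{t1} and~\ref{t5} give the following table.
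\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
 & $f=g$ & $f>g$ or $f<g$ & $f-g$ changes sign\\ \hline
$\rho_\sigma$ is & the free state & the plus or minus state & none of these\\ \hline
quenched uniqueness & iff $k\varrho_1\leq1$ & never & never\\ \hline
$\rho_\sigma$ is extreme & iff $k\varrho_2\leq1$ & always & not decided here\\ \hline
$\nu$ is Gibbs & always & iff $k\theta_*>1$ & never\\ \hline
\end{tabular}
\end{center}
Whenever $\nu$ is not Gibbs, quasilocality fails at $\nu$-almost every configuration.

Three further theorems concern the whole set of solutions. At most one law with $f=g$ has an extreme $\rho_\sigma$, and an annealed phase transition occurs exactly when a quenched one does (Theorem~\ref{t2}). For symmetric $\xi$, every law in the last column is linearly unstable, and every stable law produces the quenched plus or minus state (Theorem~\ref{t3}). Finally, $\nu$ determines $\mu$ up to spin reversal (Theorem~\ref{t4}).

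For constant couplings, the thresholds for uniqueness and for extremality of the free state are classical \cite{Ge,BRZ}. Inhomogeneous couplings were treated in \cite{Ly,EKPS,PP}. The two spectral criteria above are the form these results take in a Markov environment, and our proof of them uses the same ideas. The identification of the plus state rests on concavity, as in \cite{DM}, but here there is no external field to keep the effective fields away from zero. The link between quenched transitions and non-Gibbsianness was developed in \cite{Ku}. On trees, failure of almost-sure quasilocality is known for the random-cluster model \cite{Ha}, whose mechanism is closest to ours, and for time-evolved intermediate states \cite{EEIK,BKK}. Under spin-flip dynamics, stable boundary laws become Gibbs at large times \cite{BKS}. In the present model even the stable laws can be almost surely non-Gibbs (Corollary~\ref{c1}).

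Section~2 fixes the notation. Section~3 describes $\rho_\sigma$ by a random field equation. Section~4 classifies the quenched measures, and Section~5 treats the parameter marginal. Section~6 applies the results to particular losses.

\section{Preliminaries}

\subsection{Definitions}

{\bf Cayley tree.} Let $k\geq2$, and let $V$ be the vertex set of the tree in which every vertex has $k+1$ neighbours. Fix a root $x^0$. We write $W_n$ and $V_n$ for the sphere and the ball of radius $n$, $S(x)$ for the set of direct successors of $x$, and $y^-$ for the predecessor of $y\neq x^0$. The \emph{branch} $\Gamma_y$ consists of $y\ne x^0$ and its descendants. We identify all branches with one rooted $k$-ary tree, whose top vertex is denoted by $o$. A \emph{ray} is an infinite path leading away from the root.

{\bf Interaction parameters and spins.} For $\sigma\in\Omega=[0,1]^V$ and $\varphi\in\{-1,+1\}^V$, the Boltzmann weight in $V_n$ at inverse temperature $\beta>0$ is
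\[
B_n(\sigma,\varphi)=\exp\Big(\beta\sum_{y\in V_n\setminus\{x^0\}}\xi(\sigma(y^-),\sigma(y))\,\varphi(y^-)\varphi(y)\Big).
\]
Throughout the paper we assume:
\begin{itemize}
\item[(A)] $\xi:[0,1]^2\to[0,\infty)$ is continuous and not constant, and for every $t$ we have $\xi(t,u)>0$ for almost every $u$.
\end{itemize}
As in \cite{AHRV}, the two arguments may play different roles. We call $\xi$ \emph{undirected} if $\xi(t,u)=\xi(u,t)$. Put
\[
\theta(t,u)=\tanh(\beta\xi(t,u)),\quad \theta_y=\theta(\sigma(y^-),\sigma(y)),\quad A=k\beta\max\xi,\quad \kappa=e^{2\beta\max\xi}.
\]

{\bf Quenched Gibbs measures.} Let $\mathcal G(\sigma)$ be the set of Gibbs measures on spins at fixed $\sigma$. We recall some standard facts; see \cite{Ge,FV,Ly}. Let $F_\theta(a)=\artanh(\theta\tanh a)$. Each solution $h$ of
\begin{equation}\label{rec}
h_x=\sum_{y\in S(x)}F_{\theta_y}(h_y),\qquad x\neq x^0,
\end{equation}
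satisfies $|h|\leq A$ and defines a measure $\rho^h_\sigma\in\mathcal G(\sigma)$, whose marginal on $V_n$ is proportional to $B_n\exp(\sum_{y\in W_n}h_y\varphi(y))$. Different solutions give different measures. The solution $h=0$ gives the free state $\rho^0_\sigma$. There is a largest solution $h^+\geq0$, and $\pm h^+$ give the plus and minus states $\rho^\pm_\sigma$. These two states are extreme, and $|\mathcal G(\sigma)|=1$ if and only if $h^+\equiv0$. A Gibbs measure is extreme if and only if its tail $\sigma$-algebra is trivial.

\subsection{Boundary laws and annealed Gibbs measures}

Let $K_c$, $K_s$ and $K_b$ be the integral operators on $[0,1]$ with kernels $\cosh(\beta\xi)$, $\sinh(\beta\xi)$ and $\cosh(\beta\xi)-1$. For nonnegative functions $f,g$ with $\int_0^1(f+g)=1$, write
\[
p=f+g,\qquad r=f-g,\qquad U_\pm=K_cp\pm K_sr .
\]
Then $\kappa^{-1/2}\leq U_\pm\leq\kappa^{1/2}$, and all functions $U_\pm$ obtained in this way form an equicontinuous family. Let $\Phi(f,g)=z(U_+^k,U_-^k)$, where $z>0$ restores the normalization.

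\begin{defn}
A \emph{boundary law} is a fixed point of $\Phi$, that is, a solution of
\begin{equation}\label{bl}
f=zU_+^k,\qquad g=zU_-^k .
\end{equation}
It is \emph{symmetric} if $r\equiv0$, \emph{positive} if $r>0$, \emph{negative} if $r<0$, and \emph{mixed} if $r$ takes both signs.
\end{defn}

Up to normalization, \eqref{bl} is the translation-invariant case of the compatibility equations in \cite[Proposition~1]{AHRV}. All boundary laws in this paper are translation-invariant. The functions $f,g$ are continuous and strictly positive. Since $U_+-U_-=2K_sr$, the functions $r$ and $K_sr$ have the same sign at each point. By (A), the four types are therefore exhaustive. Spin reversal interchanges $f$ and $g$.

Set $q(t,+1)=f(t)$ and $q(t,-1)=g(t)$. The annealed Gibbs measure $\mu$ has, on $V_n$, a density proportional to $B_n\prod_{y\in W_n}q(\sigma(y),\varphi(y))$. By \eqref{bl}, it is the tree-indexed Markov chain with transition density
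\[
Q(t,s;u,s')=e^{\beta\xi(t,u)ss'}q(u,s')/U_s(t).
\]
Let $\hat\pi$ be the law of this chain on one branch, started from the density $q$, and let $\pi$ be its marginal on parameters. The following two facts are immediate from these formulas.
\begin{itemize}
\item[(M1)] For $n\geq1$, $\mu$ has a density proportional to $B_n$ with respect to the product of Lebesgue and counting measures on $V_{n-1}$ and of copies of $\hat\pi$ on the branches $\Gamma_y$, $y\in W_n$.
\item[(M2)] Given the configuration outside finitely many disjoint branches, the configurations on these branches are independent, with densities in $[\kappa^{-1},\kappa]$ with respect to $\hat\pi$.
\end{itemize}
In particular, by (A), almost surely $\theta_y>0$ for all $y$.

\section{A field equation for the conditional measure}

Fix a boundary law and put $h^\circ=\frac12\ln(f/g)$, so that $|h^\circ|\leq A$. For a parameter configuration $\omega$ on a branch, let $\hh_n(\omega)$ be the value at $o$ obtained by running \eqref{rec} upwards from the values $h^\circ(\omega(y))$ at depth $n$. Define $\hh$ by
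\[
\tanh\hh(\omega)=\mathbb E_{\hat\pi}[\varphi(o)\mid\omega].
\]
For $m\in\mathbb R^{W_n}$ let
\[
Z_n(\sigma,m)=\sum_{\varphi\in\{-1,+1\}^{V_n}}B_n(\sigma,\varphi)\prod_{y\in W_n}(1+m_y\varphi(y)).
\]

\begin{pro}\label{p1}
Put $h_y=\hh(\sigma|_{\Gamma_y})$.
\begin{itemize}
\item[(i)] $\hh_n\to\hh$ holds $\pi$-almost surely. If $r$ is positive somewhere, then $\pi(\hh>0)>0$. If $r$ is negative somewhere, then $\pi(\hh<0)>0$.
\item[(ii)] For $\nu$-almost every $\sigma$, the family $h$ solves \eqref{rec} and $\rho_\sigma=\rho^h_\sigma$.
\item[(iii)] The measure $\nu$ has a density proportional to $Z_n(\sigma,(\tanh h_y)_{y\in W_n})$ with respect to the product of Lebesgue measure on $V_{n-1}$ and of copies of $\pi$ on $\Gamma_y$, $y\in W_n$.
\end{itemize}
\end{pro}

\begin{proof}
We have $q(t,s)=\sqrt{f(t)g(t)}\,e^{sh^\circ(t)}$. Hence, under $\hat\pi$ and given the parameters up to depth $n$, the spins up to that depth form an Ising model with boundary fields $h^\circ(\omega(y))$. Summing level by level shows that the conditional mean of $\varphi(o)$ is $\tanh\hh_n$. Thus $\tanh\hh_n$ is a martingale converging to $\tanh\hh$. Its initial term is $r(\omega(o))/p(\omega(o))$. This proves (i), and passing to the limit gives \eqref{rec}.

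Given $\omega$, the top spin equals $s$ with probability $(1+s\tanh\hh(\omega))/2$. Inserting this in (M1) gives the joint law of $\sigma$ and $\varphi|_{V_n}$. The rest of (ii) follows by conditioning on $\sigma$, and (iii) follows by summing over the spins.
\end{proof}

\begin{lemma}\label{l1}
If $\pi(E)>0$, then $\nu$-almost surely every branch contains a vertex $y$ with $\sigma|_{\Gamma_y}\in E$.
\end{lemma}

\begin{proof}
By (M2), the probability that no vertex at depth $n$ in a given branch has this property is at most $(1-\pi(E)/\kappa)^{k^n}$.
\end{proof}

We have $F'_\theta(a)=\theta/(1+(1-\theta^2)\sinh^2a)$. So $F_\theta/\theta$, extended as $\tanh$ to $\theta=0$, is strictly concave on $[0,\infty)$ with slope one at the origin. By compactness, for each $\eta>0$ there is $c\in(0,1)$ such that
\begin{equation}\label{conc}
aF_\theta'(a)\leq(1-c)F_\theta(a),\qquad F_\theta(a)\leq(1-c)\theta a
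\end{equation}
whenever $\eta\leq a\leq A$ and $0\leq\theta\leq\tanh(\beta\max\xi)$. With $c=0$, both inequalities hold for all $a\geq0$.

\begin{lemma}\label{l2}
Let $h$ and $h'$ satisfy \eqref{rec} at $x$, with $0<h\leq h'\leq A$ on $\{x\}\cup S(x)$. Put $d=h'/h-1$. Then some $y\in S(x)$ satisfies
\[
d_x\leq(1-c\,\mathbf 1_{\{h_y\geq\eta\}})\,d_y .
\]
\end{lemma}

\begin{proof}
By concavity and \eqref{conc},
\[
h_xd_x\leq\sum_{y\in S(x)}F'_{\theta_y}(h_y)h_yd_y\leq\sum_{y\in S(x)}F_{\theta_y}(h_y)(1-c\,\mathbf 1_{\{h_y\geq\eta\}})d_y .
\]
The weights $F_{\theta_y}(h_y)/h_x$ add up to one.
\end{proof}

\section{Quenched Gibbs measures for empirical-loss coupling functions}

\subsection{The almost-sure classification}

For a symmetric law write $U=U_+=U_-=K_cp$. In this case $\nu$ is the Markov chain with transition density
\[
P(t,u)=\cosh(\beta\xi(t,u))\,p(u)/U(t).
\]
Define operators on $C([0,1])$ by
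\[
(T_j\psi)(t)=\int_0^1P(t,u)\,\theta(t,u)^j\,\psi(u)\,du,\qquad j=1,2,
\]
and let $\varrho_j$ be the spectral radius of $T_j$. Clearly $\varrho_2\leq\varrho_1<1$. These operators are compact. By (A), $T_j\psi>0$ everywhere if $\psi\geq0$ is not zero almost everywhere. The Krein--Rutman theorem \cite[\S19]{De} then states that $\varrho_j>0$, that $\varrho_j$ has a positive eigenfunction, and that some probability measure $\alpha_j$ satisfies
\begin{equation}\label{kr}
\alpha_j(T_j\psi)=\varrho_j\,\alpha_j(\psi).
\end{equation}
This is an identity between measures, so it holds for all bounded Borel $\psi$.

\begin{thm}\label{t1}
For every boundary law, the following holds for $\nu$-almost every $\sigma$.
\begin{itemize}
\item[(a)] If the law is symmetric, then $\rho_\sigma=\rho^0_\sigma$. Moreover, $|\mathcal G(\sigma)|=1$ if and only if $k\varrho_1\leq1$, and $\rho_\sigma$ is extreme if and only if $k\varrho_2\leq1$.
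\item[(b)] If the law is positive, then $\rho_\sigma=\rho^+_\sigma\neq\rho^-_\sigma$. If it is negative, then $\rho_\sigma=\rho^-_\sigma\neq\rho_\sigma^+$.
\item[(c)] If the law is mixed, then $\rho_\sigma\notin\{\rho^0_\sigma,\rho^+_\sigma,\rho^-_\sigma\}$. In particular, $|\mathcal G(\sigma)|>1$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Here $\hh=0$, so $\rho_\sigma=\rho^0_\sigma$. Fix $\sigma$, and let $M_x^{(n)}$ be the conditional mean of $\varphi(x)$ under $\rho_\sigma^0$, given the spins at depth $n$ in $\Gamma_x$. For $j=1$, let $a_x^{(n)}$ be the value of $M^{(n)}_x$ when all these spins are $+1$. For $j=2$, let $a_x^{(n)}$ be the second moment of $M_x^{(n)}$. In both cases $a^{(n)}_x$ decreases to a limit $a_x$.

For $j=1$ we have $a_x=\tanh h^+_x$, so uniqueness is equivalent to $a\equiv0$. For $j=2$, extremality is equivalent to $a\equiv0$. Indeed, if $a_x>0$, the backward martingale $M_x^{(n)}$ converges to a nonzero tail function of mean zero. Suppose instead that $a\equiv0$. Conditioning on the spins outside $V_{l+n-1}$ produces the fields $\artanh M_y^{(n)}$ on $W_l$. These tend to zero in probability as $n\to\infty$, so the tail is trivial.

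{\sl A recursive estimate.} Put $b_y=\theta_y^ja_y^{(n)}$ for $y\in S(x)$, and $\Theta(b)=\tanh\sum_y\artanh b_y$. The addition formula for $\tanh$ gives
\[
1-\prod_y(1-b_y)\leq\Theta(b)\leq\sum_yb_y ,
\]
and the second inequality is strict if two of the $b_y$ are positive. We claim that
\begin{equation}\label{two}
\sum_yb_y-\sum_{y\neq y'}b_yb_{y'}\leq a_x^{(n+1)}\leq\Theta(b),
\end{equation}
where the second sum is over ordered pairs. For $j=1$ this holds because $a_x^{(n+1)}=\Theta(b)$.

For $j=2$, let $N_y=\theta_yM_y^{(n)}$. This is the conditional mean of $\varphi(x)$ given the spins at depth $n$ in $\Gamma_y$. Its second moment is $b_y$. Given $\varphi(x)$, the $N_y$ are independent with means $b_y\varphi(x)$. The lower bound in \eqref{two} is therefore the inequality $1-a_x^{(n+1)}\leq\mathbb E(\varphi(x)-\sum_yN_y)^2$.

For the upper bound, let $\widetilde{\mathbb E}$ refer to the product of the laws of the $k$ groups of observed spins. Their joint law has density $D=\frac12[\prod_y(1+N_y)+\prod_y(1-N_y)]$ with respect to this product, and Bayes' formula gives
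\[
1-a_x^{(n+1)}=\widetilde{\mathbb E}\Big[D^{-1}\prod_y(1-N_y^2)\Big].
\]
Under $\widetilde{\mathbb E}$ the $N_y$ are independent and symmetric, so $D$ has conditional mean one given all $|N_y|$. By Jensen's inequality the right-hand side is at least $\prod_y(1-b_y)$. This proves \eqref{two}.

{\sl Averaging over the parameters.} Let $\bar a_n(t)$ and $\bar a(t)$ be the means of $a_x^{(n)}$ and $a_x$ given $\sigma(x)=t$. Under this condition the $b_y$ are independent, with mean $T_j\bar a_n(t)$.

Suppose that $\bar a$ is not zero almost everywhere. Then $T_j\bar a>0$, and letting $n\to\infty$ in \eqref{two} gives $\bar a<kT_j\bar a$ everywhere. By \eqref{kr}, $k\varrho_j>1$. By Lemma~\ref{l1}, $a\not\equiv0$ almost surely.

Suppose that $\bar a=0$ almost everywhere, so that $a\equiv0$ almost surely. Then $\ve_n=\sup T_j\bar a_n\to0$, and \eqref{two} gives
\[
\alpha_j(\bar a_{n+1})\geq k\varrho_j(1-k\ve_n)\,\alpha_j(\bar a_n).
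\]
Since all couplings are almost surely positive, $0<\alpha_j(\bar a_n)\leq\ve_n/\varrho_j$. This forces $k\varrho_j\leq1$, and (a) follows.

(b) Let the law be positive. Then $\hh\geq0$ and $\pi(\hh>0)>0$. By Lemma~\ref{l1} and \eqref{rec}, almost surely $h_x>0$ for all $x\neq x^0$. Hence $\pi(\hh>0)=1$, and $\rho^+_\sigma\neq\rho^-_\sigma$.

The functions $t\mapsto\pi\big(F_{\theta(t,\omega(o))}(\hh(\omega))\leq\eta\big)$ are upper semicontinuous. By (A) they decrease to zero as $\eta\downarrow0$, and by Dini's theorem they do so uniformly. Fix $\eta$ such that they are at most $1/(2k\kappa)$.

Consider a downward path $x_0,\dots,x_n$ with $x_0\ne x^0$, and choose $y_i\in S(x_i)\setminus\{x_{i+1}\}$ for $i<n$. The branches $\Gamma_{y_i}$ are disjoint, and $h_{x_i}\geq F_{\theta_{y_i}}(h_{y_i})$. By (M2), the probability that $h_{x_i}\leq\eta$ for all $i<n$ is at most $(2k)^{-n}$. There are $k^n$ such paths from $x_0$. Hence, almost surely, every ray contains infinitely many vertices with $h\geq\eta$.

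Now apply Lemma~\ref{l2} repeatedly with $h'=h^+$, starting at any $x\ne x^0$. This produces a ray. Stopping at its $l$-th vertex below $x$ with $h\geq\eta$ gives $d_x\leq(1-c)^lA/\eta$. Therefore $h=h^+$. The negative case follows by spin reversal.

(c) By Proposition~\ref{p1} and Lemma~\ref{l1}, $h$ almost surely takes both signs. It thus differs from $0$ and from $\pm h^+$.
\end{proof}

We call a boundary law \emph{paramagnetic} if $|\mathcal G(\sigma)|=1$ for $\nu$-almost every $\sigma$. By Theorem~\ref{t1}, this means that the law is symmetric and $k\varrho_1\leq1$.

\subsection{Equivalence of the annealed and quenched transitions}

Different symmetric laws would describe a transition of the parameters alone, with no magnetization. The next theorem shows that even such a transition forces the quenched model to have several phases.

\begin{thm}\label{t2}
\begin{itemize}
\item[(a)] At most one symmetric law has an almost surely extreme $\rho_\sigma$. In particular, at most one boundary law is paramagnetic.
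\item[(b)] There is a boundary law with $\rho_\sigma=\rho^+_\sigma$ almost surely.
\item[(c)] The system \eqref{bl} has more than one solution if and only if, for some solution, $|\mathcal G(\sigma)|>1$ almost surely. In that case $|\mathcal G(\sigma)|>1$ almost surely for all solutions, with at most one exception.
\end{itemize}
\end{thm}

\begin{proof}
(a) For a symmetric law put $\zeta=2z$, so that $p=\zeta U^k$. Since $\int p=1$, we have $K_cp=1+K_bp$. Thus
\begin{equation}\label{min}
U=1+\zeta K_b(U^k),\qquad \zeta\int_0^1U^k=1 .
\end{equation}
For fixed $\zeta$, the first equation is monotone and convex. We use the principle that only the minimal solution of such an equation can be stable; cf.\ \cite{Am}. Let $U_\zeta$ be the increasing limit of the iterates of $G\mapsto1+\zeta K_b(G^k)$, started from $G=1$. Then $U_\zeta\leq U$, the function $U_\zeta$ solves the first equation, and it is nondecreasing in $\zeta$.

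Put $\psi=1-U_\zeta/U\in[0,1]$. Convexity gives
\[
U\psi=\zeta K_b(U^k-U_\zeta^k)\leq kK_b(p\psi).
\]
The kernel of $K_b$ is tied to the extremality criterion by the identity
\[
\frac{\cosh J-1}{\cosh J}=\frac{\cosh J}{\cosh J+1}\,\tanh^2J .
\]
As $\xi$ is bounded, we obtain $\psi\leq k\tau T_2\psi$ for some $\tau<1$. If $\rho_\sigma$ is extreme, then $k\varrho_2\leq1$ by Theorem~\ref{t1}. Hence $\psi\leq(k\tau)^nT_2^n1\to0$, that is, $U=U_\zeta$.

The function $\zeta\mapsto\zeta\int U_\zeta^k$ is strictly increasing where it is finite. So the second equation in \eqref{min} determines $\zeta$, and with it the law.

(b) For $0<\ve\leq1$, let $\Phi_\ve(f,g)$ be the normalized multiple of $(e^\ve U_+^k,U_-^k)$. Since $\xi\geq0$, this map preserves the closed convex set of normalized continuous pairs with $f\geq g\geq0$. It is continuous, and its range lies in a compact set independent of $\ve$. By Schauder's theorem it has a fixed point $(f_\ve,g_\ve)$, and $r_\ve>0$. Along some sequence $\ve\to0$, these points converge uniformly to a boundary law with $r\geq0$.

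If this law is positive, we apply Theorem~\ref{t1}(b). Suppose it is symmetric. We have
\[
r_\ve\geq z_\ve(U_{+,\ve}^k-U_{-,\ve}^k)\geq2kz_\ve U_{-,\ve}^{k-1}K_sr_\ve ,
\]
and $2z_\ve U_{-,\ve}^{k-1}\to p/U$ uniformly. So the positive function $\psi_\ve=r_\ve/p$ satisfies $\psi_\ve\geq k(1-o(1))T_1\psi_\ve$. By \eqref{kr}, $k\varrho_1\leq1$. The law is then paramagnetic, and again $\rho_\sigma=\rho^+_\sigma$.

(c) If there are several solutions, then by (a) at most one is paramagnetic. For the others $|\mathcal G(\sigma)|>1$ almost surely, by Theorem~\ref{t1}. If there is only one solution, it is invariant under spin reversal. By (b), $\rho^+_\sigma=\rho^0_\sigma$ almost surely, so the law is paramagnetic.
\end{proof}

\subsection{Stable boundary laws}

In this subsection $\xi$ is undirected. Then $Q$ is a compact self-adjoint operator on $L^2(qU)$, where $qU$ denotes the weight $q(t,s)U_s(t)$ on $[0,1]\times\{-1,+1\}$. Its kernel is positive, so its largest eigenvalue $1$ is simple. Writing nearby pairs as $qe^\psi$, with $\psi$ taken modulo constants, turns $\Phi$ into $\psi\mapsto k\ln Q(e^\psi)$. The derivative of this map at zero is $kQ$.

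\begin{defn}
A boundary law is \emph{stable} if $Q$ has no eigenvalue in $(1/k,1)$.
\end{defn}

A law that is not stable has an expanding direction under $\Phi$, and also under damped iterations such as the one used in \cite[Section~6]{AHRV}.

\begin{thm}\label{t3}
Let $\xi$ be undirected. Stable laws exist. No mixed law is stable, and a symmetric law is stable if and only if it is paramagnetic. Consequently, every stable law has $\rho_\sigma=\rho^+_\sigma$ almost surely or $\rho_\sigma=\rho^-_\sigma$ almost surely.
\end{thm}

\begin{proof}
Let $\mathcal A$ be the operator with kernel $e^{\beta\xi(t,u)ss'}$, so that $\mathcal Aq=U$. Brackets denote unweighted scalar products.

{\sl Mixed laws.} As in Courant's nodal domain theorem, we build one test function on each of the sets $\{r>0\}$ and $\{r<0\}$. Put $w_\pm=kzU_\pm^{k-1}$. In terms of $v=q\psi=(v_+,v_-)$, the quadratic form of $Q-1/k$ on $L^2(qU)$ is
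\[
\mathcal E=\langle v_++v_-,K_c(v_++v_-)\rangle+\langle v_+-v_-,K_s(v_+-v_-)\rangle-\int_0^1\Big(\frac{v_+^2}{w_+}+\frac{v_-^2}{w_-}\Big).
\]
Let $r_1=\max(r,0)$ and $r_2=\max(-r,0)$. For real $a,b$, not both zero, take
\[
\delta=ar_1-br_2,\qquad v_\pm=\pm\frac{w_\pm\,\delta}{w_++w_-},\qquad \chi=\frac{w_+-w_-}{w_++w_-}.
\]
Then
\begin{equation}\label{form}
\mathcal E=\Big(\int_0^1\chi\delta\Big)^2+\langle\chi\delta,K_b(\chi\delta)\rangle+\langle\delta,K_s\delta\rangle-\int_0^1\frac{\delta^2}{w_++w_-}.
\end{equation}
The function $x\mapsto kzx^{k-1}$ is convex on $(0,\infty)$, so the trapezoid rule gives
\[
|r|=z|U_+^k-U_-^k|\leq\tfrac12(w_++w_-)|U_+-U_-|=(w_++w_-)|K_sr| .
\]
Since $r$ and $K_sr$ have the same sign, $r^2/(w_++w_-)\leq rK_sr$. Put $I=\langle r_1,K_sr_2\rangle$, which is positive by (A). It follows that
\begin{equation}\label{nod}
\langle\delta,K_s\delta\rangle-\int_0^1\frac{\delta^2}{w_++w_-}\geq\langle\delta,K_s\delta\rangle-a^2\langle r_1,K_sr\rangle+b^2\langle r_2,K_sr\rangle=(a-b)^2I .
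\end{equation}
The function $\chi$ has the sign of $r$, so $\chi\delta=|\chi|(ar_1+br_2)$. If $ab\geq0$, the first term in \eqref{form} is positive and the second is nonnegative, so $\mathcal E>0$. If $ab<0$, the second term is at least $2abI$, because $|\chi|\leq1$ and $0\leq\cosh J-1\leq\sinh J$ for $J\geq0$. Then $\mathcal E\geq(a^2+b^2)I>0$.

Thus $\mathcal E$ is positive definite on a two-dimensional space. By the min--max principle, the second eigenvalue of $Q$ exceeds $1/k$.

{\sl Symmetric laws.} Here $Q$ acts as $T_1$ on functions that are odd in the spin, and as $P$ on even ones. If $k\varrho_1>1$, the law is therefore not stable. Let $k\varrho_1\leq1$. Since $K_c-K_b$ has rank one, $P$ is a rank-one perturbation of a self-adjoint operator whose kernel lies between zero and that of $T_1$. The $L^2$-norm of $T_1$ is $\varrho_1$, because its eigenfunctions with nonzero eigenvalue are continuous. So the second eigenvalue of $P$ is at most $\varrho_1$, and the law is stable.

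{\sl Existence.} We use the matrix-norm form of the Bethe functional from \cite{GSV},
\begin{equation}\label{bethe}
\mathcal R(q)=\langle q,\mathcal Aq\rangle/\|q\|_{1+1/k}^2 .
\end{equation}
The operator $\mathcal A$ is compact from $L^{1+1/k}$ to the continuous functions. Hence $\langle q,\mathcal Aq\rangle$ attains its maximum on the unit ball, at some $q\geq0$. This $q$ also maximizes the linear functional $\langle\cdot,\mathcal Aq\rangle$ on the ball. Equality in H\"older's inequality gives $q\propto(\mathcal Aq)^k$, so a multiple of $q$ is a boundary law.

Suppose $Q\psi=\lambda\psi$ with $\psi\ne0$ and $1/k<\lambda<1$. Then $\psi$ is bounded and has mean zero under the probability density proportional to $qU\propto q^{1+1/k}$. Normalize its variance to one. We get
\[
\mathcal R(q(1+\ve\psi))/\mathcal R(q)=1+(\lambda-1/k)\ve^2+O(\ve^3),
\]
which contradicts maximality. The last assertion of the theorem now follows from Theorem~\ref{t1}.
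\end{proof}

\begin{rk}
We do not decide whether $\rho_\sigma$ is extreme for mixed laws. This is an asymmetric version of the boundary irrelevance problem, which was solved for symmetric observations in \cite{YP}. For undirected losses, Theorem~\ref{t3} confines the question to unstable solutions.
\end{rk}

\section{The marginal on interaction parameters}

\subsection{The number of marginals}

The following argument is of the kind used to identify latent class models from three conditionally independent observations \cite{AMR}.

\begin{thm}\label{t4}
If two boundary laws give the same distribution of $\sigma|_{V_1}$, then they coincide or differ by spin reversal. Hence the parameter marginals are in bijection with the spin-reversal classes of boundary laws.
\end{thm}

\begin{proof}
Let $t$ be the parameter at the root, and put $v_\pm(u)=p(u)\pm\theta(t,u)r(u)>0$. The density of $\sigma|_{V_1}$ is proportional to
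\[
\prod_{i=1}^{k+1}\cosh(\beta\xi(t,u_i))\cdot\Big(\prod_{i=1}^{k+1}v_+(u_i)+\prod_{i=1}^{k+1}v_-(u_i)\Big).
\]
Mark the second law by primes. After multiplying it by a positive constant, we have for every $t$
\begin{equation}\label{ten}
v_+^{\otimes(k+1)}+v_-^{\otimes(k+1)}=(v'_+)^{\otimes(k+1)}+(v'_-)^{\otimes(k+1)} .
\end{equation}
Since $k+1\geq3$, these tensor powers are linearly independent for up to four pairwise non-proportional vectors. To isolate one of them, apply a product of linear functionals that do not vanish on it, with one factor vanishing on each of the others.

Suppose that for some $t$ the two vectors on one side of \eqref{ten} are not proportional. By independence and positivity, $\{v_+,v_-\}=\{v'_+,v'_-\}$. Hence $p=p'$ and, by (A), $r=\pm r'$.

Otherwise, with $m=r/p$ and $m'=r'/p'$, there are functions $e,e'$ such that
\[
\theta(t,u)m(u)=e(t),\qquad\theta(t,u)m'(u)=e'(t)\qquad\text{for all }t,u .
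\]
Then \eqref{ten} shows that $p'\propto p$ and that $E(e(t))/E(e'(t))$ is constant, where $E(x)=(1+x)^{k+1}+(1-x)^{k+1}$. Also $U_\pm=(1\pm e)K_cp$, so \eqref{bl} gives $m=\tanh(k\artanh e)$. The same holds for $m'$ and $e'$.

If $m\equiv m'\equiv0$, we are done. Assume, say, $m\not\equiv0$. By (A), $e$ never vanishes, so neither do $m$ and $\theta$. Thus $m'(u)/m(u)=e'(t)/e(t)$ is a constant $\lambda$. The function $\tanh(k\artanh x)/x$ is strictly decreasing in $|x|$, so $\lambda\in\{0,1,-1\}$. If $\lambda=0$, then $|e|$ is constant. So are $|m|$ and $\theta$, which contradicts (A). Hence $m'=\pm m$.
\end{proof}

\subsection{The Gibbs property}

\begin{defn}
The marginal $\nu$ is \emph{Gibbs} if, for every $n$, the conditional density of $\sigma|_{V_n}$ given the other parameters has a version that is positive and continuous on $\Omega$.

It is \emph{almost surely non-quasilocal} if every version $\gamma(\cdot\mid\sigma)$ of the conditional law of $\sigma|_{V_1}$ given the other parameters satisfies
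\begin{equation}\label{osc}
\lim_{N\to\infty}\ \sup_{\sigma'=\sigma\text{ on }V_N}\operatorname{dist}\big(\gamma(\cdot\mid\sigma'),\gamma(\cdot\mid\sigma)\big)>0
\end{equation}
for $\nu$-almost every $\sigma$. Here $\operatorname{dist}$ metrizes weak convergence.
\end{defn}

In the first case $\nu$ is described by a uniformly convergent potential on the parameters alone. In the second case no such potential exists \cite[Chapter~2]{Ge}. Define
\[
\theta_*=\inf_{n\geq1}\ \inf_{t_1,\dots,t_n}\big(\theta(t_1,t_2)\theta(t_2,t_3)\cdots\theta(t_n,t_1)\big)^{1/n}.
\]
Cycles of length two show that $\theta_*=0$ if $\xi$ has a zero, and that $\theta_*=\tanh(\beta\min\xi)$ if $\xi$ is undirected.

\begin{thm}\label{t5}
The marginal $\nu$ is Gibbs if the law is symmetric, or if it is positive or negative and $k\theta_*>1$. In all other cases $\nu$ is almost surely non-quasilocal.
\end{thm}

\begin{proof}
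By spin reversal we may assume that the law is not negative.

{\sl The Gibbs cases.} By Proposition~\ref{p1}(iii), it suffices to find a continuous version of $\hh$. For a symmetric law, $\hh=0$.

Let the law be positive and $k\theta_*>1$. Then $\min\theta>0$. Closing a sequence of parameters into a cycle shows that the product of the $\theta_y$ along any downward path of $N$ edges is at least $\theta_*^{N+1}$. Choose $N$ with $k^N\theta_*^{N+1}\geq2$. Then choose $0<\ve\leq\min h^\circ$ so small that $F_\theta(a)\geq\theta\tanh a\geq2^{-1/N}\theta a$ for $0\leq a\leq k^N\ve$. With this choice, $N$ steps of \eqref{rec} take fields that are at least $\ve$ to fields that are at least $\ve$. Since $\min\theta>0$, there is $\eta>0$ with $\hh_n(\omega)\geq\eta$ for all $n$ and all $\omega$.

Let $\hh'_n$ be defined like $\hh_n$, but starting from the constant $A$. Applying Lemma~\ref{l2} $n$ times gives
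\[
0\leq\hh'_n-\hh_l\leq(1-c)^nA^2/\eta\qquad\text{for all }l\geq n .
\]
So the continuous functions $\hh_l$ converge uniformly.

{\sl The remaining cases.} Now the law is mixed, or it is positive and $k\theta_*\leq1$. We proceed in three steps.

{\sl Step 1: the range of the fields.} Let $\mathcal K$ be the support of the law of $(\omega(o),\hh(\omega))$ under $\pi$. Define the continuous functions
\[
\underline h(t)=k\min_{(u,a)\in\mathcal K}F_{\theta(t,u)}(a),\qquad\overline h(t)=k\max_{(u,a)\in\mathcal K}F_{\theta(t,u)}(a).
\]
We claim that $\underline h\leq0\leq\overline h$. By Proposition~\ref{p1}(i), only the bound $\underline h\leq0$ for a positive law needs proof.

Under $\pi$, the joint law of $\omega(o)$ and of the $k$ sub-branches is equivalent to the product of Lebesgue measure and $k$ copies of $\pi$. By \eqref{rec}, $(u,\underline h(u))\in\mathcal K$ for every $u$. Therefore
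\[
0\leq\underline h(t)\leq kF_{\theta(t,u)}(\underline h(u))\qquad\text{for all }t,u.
\]
If $\underline h$ has a zero, it vanishes identically. If it has none, \eqref{conc} gives $\underline h(t)\leq k(1-c)\theta(t,u)\underline h(u)$ for some $c>0$. Multiplying around cycles yields $k(1-c)\theta_*\geq1$, a contradiction.

{\sl Step 2: distant parameters move the fields.} For $N\geq2$, let $\underline h^N$ and $\overline h^N$ be obtained by running \eqref{rec} from the values $\underline h(\sigma(x))$ and $\overline h(\sigma(x))$ on $W_N$. Then $\underline h^N\leq0\leq\overline h^N$, and almost surely $h\leq\overline h^N$. By Lemma~\ref{l1}, each $y\in W_2$ almost surely has a descendant $x$ with $h_x>0$. Following \eqref{rec} from $x$ up to $y$, and dropping the other terms, bounds $\overline h^N_y$ below by a positive number independent of $N$, for all large $N$. So the sides of the boxes
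\[
R_N=\prod_{y\in W_2}\big[\tanh\underline h^N_y,\ \tanh\overline h^N_y\big]
\]
stay bounded away from zero.

Given $\sigma|_{V_N}$, the law of the branches starting on $W_{N+1}$ is equivalent to a product of copies of $\pi$. On each of these branches we can therefore approach the minimizing or the maximizing point of $\mathcal K$ with positive probability. Hence every corner of $R_N$ lies in the conditional support of $(\tanh h_y)_{y\in W_2}$.

{\sl Step 3: the fields affect the conditional law.} Fix $\sigma|_{W_2}$. Let $G(m)$ be the probability measure on $[0,1]^{V_1}$ with density proportional to $Z_2(\cdot,m)$. It depends continuously on $m$. For almost every $\sigma$ and every $N\geq2$, Proposition~\ref{p1}(iii) shows that $\gamma=G((\tanh h_y)_{y\in W_2})$ almost surely given $\sigma|_{V_N}$.

Take such a $\sigma$, for which Step~2 also applies and all $\theta_y>0$. Suppose that the limit in \eqref{osc} is zero. A subsequence of the $R_N$ converges to a nondegenerate box, and $G$ takes the same value at all corners of this box. The polynomial $Z_2(\cdot,m)$ is affine in each $m_y$, so its coefficients are linear combinations of its values at the corners. As functions of $\sigma|_{V_1}$, all its coefficients are therefore multiples of $Z_2(\cdot,0)$. Thus the free two-point functions on $W_2$ do not depend on $\sigma|_{V_1}$.

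Take distinct $x_1,x_2,x_3\in W_1$ and $y_i\in S(x_i)$. Denote the variable parameters at $x^0$ and $x_i$ by $t_0$ and $t_i$, and put
\[
\Pi_i=\theta(t_0,t_i)\,\theta(t_i,\sigma(y_i)).
\]
For $i\ne l$, the free two-point function of $y_i$ and $y_l$ is $\Pi_i\Pi_l$. These three products are constant, and they are positive at $\sigma$ itself. So $\Pi_1$ is a positive constant, and
\[
\theta(t_0,t_1)=\Pi_1/\theta(t_1,\sigma(y_1))\qquad\text{for all }t_0,t_1 .
\]
Hence $\theta$ does not depend on its first argument. The right-hand side is then constant, and so is $\theta$. This contradicts (A).
\end{proof}

For the stable laws, the Gibbs property is lost and then regained as the temperature decreases.

\begin{cor}\label{c1}
Let $\xi$ be undirected with $\min\xi>0$, and put $\beta_G=\artanh(1/k)/\min\xi$. There are $0<\beta_0<\beta_1<\beta_G$ such that the marginal of every stable law is Gibbs for $\beta<\beta_0$, almost surely non-quasilocal for $\beta_1<\beta\leq\beta_G$, and Gibbs for $\beta>\beta_G$.
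\end{cor}

\begin{proof}
If $k\tanh(\beta\max\xi)<1$, then \eqref{rec} forces $h^+\equiv0$, so every law is symmetric. For $\beta>\beta_G$, combine Theorems~\ref{t3} and~\ref{t5}.

For a symmetric law, the Rayleigh quotient of $T_1$ at the constant function is the mean of $\theta$ under the density proportional to $p(t)\cosh(\beta\xi(t,u))p(u)$. This density is at least some $c'>0$, uniformly over symmetric laws and $\beta\leq\beta_G$. Hence
\[
\varrho_1\geq\min\theta+c'\iint(\theta-\min\theta).
\]
As $\xi$ is not constant, this exceeds $1/k$ when $\beta\leq\beta_G$ is close to $\beta_G$. By Theorem~\ref{t3}, every stable law is then positive or negative, and Theorem~\ref{t5} applies.
\end{proof}

\section{Particular loss functions}

\subsection{Case 1. Additive loss}

Let $\xi(t,u)=a(t)+a(u)$ satisfy (A). Then
\[
2\langle\delta,K_s\delta\rangle=\Big(\int_0^1e^{\beta a}\delta\Big)^2-\Big(\int_0^1e^{-\beta a}\delta\Big)^2 .
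\]
This form is not positive definite on any two-dimensional space. By \eqref{nod}, there are no mixed laws, so the classification is complete for every $k$ and $\beta$.

The main example of \cite{AHRV} is $\xi(t,u)=t+u$, for which $\theta_*=0$. Every non-symmetric measure of that example has conditional measure $\rho^+_\sigma$ or $\rho^-_\sigma$, and its parameter marginal is almost surely non-quasilocal.

\subsection{Case 2. Quadratic loss}

The loss $\mathcal L_N(t,u)=\frac1N\sum_i(y_i-tx_i-u)^2$ is a monic quadratic polynomial in $u$, so (A) holds for every dataset. If some $(t,u)\in[0,1]^2$ fits the data exactly, then $\theta_*=0$. In that case no non-symmetric law has a Gibbs marginal, at any temperature.

If $k\tanh(\beta\min\mathcal L_N)>1$, then $k\theta_*>1$, and $k\varrho_1>1$ for every symmetric law. A positive law then exists, and all positive laws have Gibbs marginals. For the dataset of \cite[Section~6]{AHRV}, with $k=2$ and $\min\mathcal L_N\approx0.88$, this covers all $\beta\geq0.63$.

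\subsection{Case 3. A loss with two peaks}

This example shows that mixed laws exist and that the exception in Theorem~\ref{t2}(c) can occur. Let $M$ be large and $\ve=e^{-3M/2}$. Take a continuous function $\phi$ with $\mathbf 1_{[0,\ve]}\leq\phi\leq\mathbf 1_{[0,2\ve]}$, and set
\[
\beta\xi(t,u)=M^{-1}+M\big(\phi(t)\phi(u)+\phi(1-t)\phi(1-u)\big).
\]

First consider the normalized pairs with $f=g$ and $0\leq p\leq2$. As $M\to\infty$, they satisfy $K_cp=1+o(1)$ and $K_sp=o(1)$ uniformly. This set is therefore preserved by $\Phi$, and Schauder's theorem gives a paramagnetic law.

Next consider the normalized nonnegative pairs with
\[
g(t)=f(1-t),\qquad\int_0^\ve f\geq\frac15,\qquad\int_0^{2\ve}g\leq\frac1{100}.
\]
Here $U_-(t)=U_+(1-t)$, and on $[0,\ve]$ the function $U_+$ equals a constant $C\geq e^M/5$. For large $M$ we have $U_+\leq C+1$ and $U_-\leq C/10$ on $[0,2\ve]$, and $U_\pm\leq2$ on $[2\ve,1-2\ve]$. Since $\ve C^k\to\infty$, the integral of $U_+^k+U_-^k$ lies between $2\ve C^k$ and $5\ve C^k$. So $\Phi$ preserves this set as well. It contains a fixed point by Schauder's theorem, and that law is mixed.

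\medskip
{\bf Interpretation.} For an undirected loss, the results bear on the selection procedure of \cite{AHRV} as follows.
\begin{enumerate}
\item The functional \eqref{bethe} ranks the boundary laws, and its maximizers are stable.
\item At most one stable law is symmetric. When it exists, it is obtained from \eqref{min} by monotone iteration and a scalar equation for $\zeta$, with no search over initial conditions.
\item Under any stable law, the spins at fixed parameters are in the plus or the minus state. Before labels are observed, $\mathbb E_\mu[\varphi(x)\mid\sigma]$ therefore has the same sign at all vertices.
\item Under a magnetized stable law, the parameters have a Gibbs description of their own exactly when the minimal empirical loss exceeds $\beta^{-1}\artanh(1/k)$.
\end{enumerate}

\end{document}
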